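# LIMITS TO THE SMOOTHNESS OF THE VALUE FUNCTION FOR A NONDEGENERATE MARKOV-SWITCHING JUMP-DIFFUSION

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study finite horizon control of a Markov-switching jump-diffusion in $\mathbb R^N$ under the hypotheses of Azevedo, Pinheiro and Weber. These bound the jump coefficient in $L^2$ of the Lévy measure, but require neither a square integrable majorant nor continuity in time in that norm. We assume in addition that the Brownian covariance is at least the identity and that the total variance rate is at most $\Lambda$. We prove that, before the horizon, the value function has a locally Hölder continuous gradient in the state variable. For fixed $N$, the best exponent valid for all such problems has order $\ln\Lambda/\Lambda$ as $\Lambda\to\infty$, and for $N=1$ it is asymptotic to $2\ln\Lambda/\Lambda$. The upper bound comes from an explicit one-dimensional problem with unit volatility, no drift and a smooth terminal reward, in which the controller chooses only the sign of the jumps. Its value function is not twice differentiable.

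**Keywords:** Stochastic optimal control, Jump-diffusion, Markov-switching, Hamilton-Jacobi-Bellman equation, Optimal regularity.

**AMS classification:** 93E20, 49L20, 35R09, 35B65

## 1. INTRODUCTION

Noise usually makes a decision problem smoother. A value function has a corner when two nearby initial states lead, under optimal behaviour, to very different futures. Brownian fluctuations blur the difference between such states and round the corner off. One might expect jumps and changes of regime, being further sources of noise, to do no harm. A controller who can act on the jumps may, however, use them to offset the Brownian motion for long periods.

We measure this effect in the framework of Azevedo, Pinheiro and Weber [1]. They show that the value function $V$ of a controlled Markov-switching jump-diffusion is Lipschitz in the state and satisfies the dynamic programming principle. Their Hamilton-Jacobi-Bellman (HJB) equation and verification theorem need the further hypothesis $V\in C^{1,2}$ [1, Theorem 3.5 and Proposition 3.6]. For degenerate dynamics, Lipschitz continuity is well known to be optimal. We ask how much of the gap can be closed when the Brownian part is uniformly nondegenerate.

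Earlier work gives reason to expect that all of it can. Without jumps, classical solvability for regular data goes back to Evans [6] and Krylov [13]. In one space dimension, Kruzhkov's estimate [11] gives a Hölder continuous $V_{xx}$ for uniformly parabolic equations $V_t+F(t,V_{xx})=0$, with no regularity in time. Classical solutions with jumps were obtained by Mikulevičius and Pragarauskas [14] and, for finite control sets, by Mou [15]; see also Gong, Mou and Święch [8]. The closest estimates to ours are those of Mou and Zhang [16], who prove $C^{1,\beta}$ and, in the convex case, $C^{2,\beta}$ regularity for stationary equations. In [8, 16] the jumps are dominated by a fixed function or Lévy kernel, which makes them negligible at small scales. Purely nonlocal equations, where the jumps themselves supply the ellipticity, are treated in [5, 18]. Among negative results, Nadirashvili and Vlăduţ [17] found gradients with arbitrarily small Hölder exponent for nonconvex elliptic equations in high dimension. Fernández-Real [7] showed that solutions of convex elliptic equations need not be $C^{2,1}$.

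The hypotheses of [1] contain no domination condition, and their continuity in time is measured in the uniform norm rather than in $L^2$ of the Lévy measure. This changes the answer. Suppose that the Brownian covariance is at least the identity and the total variance rate is at most $\Lambda$. Let $\beta_N(\Lambda)$ be the best Hölder exponent of $V_x$ valid for all such problems in dimension $N$. We prove that $\beta_N(\Lambda)>0$ and that, for fixed $N$ and $\Lambda\to\infty$,
$$
\Big(1+\frac1N-o(1)\Big)\frac{\ln\Lambda}{\Lambda}\le\beta_N(\Lambda)\le(2+o(1))\frac{\ln\Lambda}{\Lambda}. \tag{1}
$$
The order is therefore exact in every dimension, and the constant is exact for $N=1$. In particular, the hypothesis $V\in C^{1,2}$ can fail with one state variable, two control values and constant volatility. We know of no earlier example of this kind.

The mechanism is as follows. The compensator of a rare large jump acts as a drift. With variance rate $\Lambda$, a drift $A/\sqrt t$ away from the origin costs jumps across the origin at rate about $A^2/(\Lambda t)$. The sign of a small initial state $x$ is then remembered with strength $|x|^{4A^2/\Lambda}$, provided that Brownian crossings are rarer than these jumps. This requires $2A\approx\sqrt{2\ln\Lambda}$.

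For the converse we bound from below the covariance between the optimal state and the gradient along it. The proof also borrows several classical ideas: step controls [12], Bismut's use of Girsanov's theorem [3], convex comparison with Brownian motion as in Hajek [9], Jung's argument on enclosing balls [10], and Caffarelli's perturbation method [4].

Section 2 fixes the model. Section 3 proves the lower bound in (1), and Section 4 gives the example behind the upper bound. Section 5 concludes, and an approximation lemma is deferred to Appendix A.

## 2. SETUP AND PROBLEM FORMULATION

Fix a horizon $T>0$. The model has three independent sources of randomness:

- (i) a standard Brownian motion $W$ of any finite dimension;
- (ii) a continuous time Markov chain $\alpha$ on a finite set $S$;
- (iii) the Poisson random measures $J_1,\dots,J_K$ of independent real Lévy processes, with Lévy measures $\nu_k$ and compensated versions $\tilde J_k$.

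A *control* on $[s,T]$ is a $U$-valued process $u$ that is predictable for the augmented filtration generated, from time $s$ on, by $\alpha$ and the increments of $W$ and $J$. The state $X_t\in\mathbb R^N$ solves
$$
dX_t=f\,dt+g\,dW_t+\sum_k\int h^{(k)}(z)\,\tilde J_k(dt,dz),\qquad X_s=x,\quad\alpha_s=a, \tag{2}
$$
with the coefficients evaluated at $(t,X_{t-},\alpha_{t-},u_t)$. The value function is
$$
V(s,x,a)=\sup_uE\Big[\int_s^TL(t,X_t,\alpha_t,u_t)\,dt+\Psi(X_T,\alpha_T)\Big].
$$

Write $|g|^2=\operatorname{tr}(gg^T)$ and $\|h\|_\nu^2=\sum_k\int|h^{(k)}|^2d\nu_k$. The first two assumptions below are those of [1].

**(A1)** $U$ is a Polish space.

**(A2)** For each $a\in S$:

- (i) the maps $f,g,h,L,\Psi$ and the integrals $\int h^{(k)}d\nu_k$ are uniformly continuous;
- (ii) $f,g,L,\Psi$ are Lipschitz in $x$ and bounded at $x=0$, uniformly in the other variables, and the same holds for $h$ in the norm $\|\cdot\|_\nu$.

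**(A3)** Everywhere, $gg^T\ge I$ and $|g|^2+\|h\|_\nu^2\le\Lambda$.

Under (A1)-(A2), $V$ has at most linear growth. By [1, Lemma 3.1 and Theorem 3.3], it is Lipschitz in $x$ uniformly in time, and for $s\le t\le T$,
$$
V(s,x,a)=\sup_uE\Big[\int_s^tL(r,X_r,\alpha_r,u_r)\,dr+V(t,X_t,\alpha_t)\Big]. \tag{3}
$$

For $\Lambda\ge N$, let $\beta_N(\Lambda)$ be the supremum of those $\beta\in(0,1)$ such that every problem in dimension $N$ satisfying (A1)-(A3) has $V(t,\cdot,a)\in C^{1,\beta}_{\rm loc}(\mathbb R^N)$ for all $t\in[0,T)$ and $a\in S$. This quantity is nonincreasing in $\Lambda$.

From now on $\Lambda$ is large and $\ell=\ln\Lambda$. In the proofs, $o(1)$ denotes a quantity that tends to zero as $\Lambda\to\infty$, uniformly in all other variables. The letter $B$ denotes a standard real Brownian motion.

## 3. HÖLDER CONTINUITY OF THE GRADIENT

We first treat problems whose coefficients depend only on time and on the control. At the end of the section we compare (2) with such a problem.

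Let $\mathbb H$ be the separable Hilbert space of pairs $\phi=(g,h)$ with squared norm $|g|^2+\|h\|_\nu^2$. Let $\mathbb H_\Lambda$ be the set of pairs satisfying the inequalities in (A3). For a predictable $\mathbb H_\Lambda$-valued process $\phi$, put
$$
\xi^\phi_{s,t}=\int_s^tg\,dW+\sum_k\int_s^t\!\!\int h^{(k)}d\tilde J_k .
$$
This is a martingale in $t$, and $E|\xi^\phi_{s,t}|^2\le\Lambda(t-s)$. Given a Borel map $\phi:[0,T]\times U\to\mathbb H_\Lambda$, define
$$
P_{s,t}G(x)=\sup_uE\,G\big(x+\xi^{\phi(\cdot,u)}_{s,t}\big).
$$
The reward $G$ will always be Lipschitz, or convex with at most quadratic growth. Adding an affine function to $G$ adds the same function to $P_{s,t}G$.

An *elementary problem* consists of a partition $t_0<\dots<t_n$ and, for each $k<n$, a finite nonempty set $\Phi_k$ of deterministic Borel maps $(t_k,t_{k+1}]\to\mathbb H_\Lambda$. Its values are
$$
w_n=G,\qquad w_k(x)=\max_{\phi\in\Phi_k}E\,w_{k+1}\big(x+\xi^\phi_{t_k,t_{k+1}}\big).
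$$
They are convex when $G$ is.

A *strategy* chooses an $\mathcal F_{t_k}$-measurable element of $\Phi_k$ at each time $t_k$. Along the resulting process $Y$, the sequence $w_k(Y_{t_k})$ is a supermartingale. This holds in any filtration $(\mathcal F_t)$ for which $W$ is a Brownian motion and $J$ is Poisson. If the first maximizer is always chosen, the sequence is a martingale, and we call $Y$ the *optimal process*. By Lemma A.1, $P_{s,t}G$ is a pointwise limit of elementary values $w_0$.

**Lemma 3.1.** *If $G$ is Lipschitz and $\tau=t-s>0$, then*
$$
P_{s,t}G(x)+\operatorname{Lip}(G)\sqrt{2\Lambda/\tau}\,|x|^2
$$
*is a convex function of $x$.*

*Proof.* It suffices to treat an elementary problem. Let $Y$ be the optimal process from $x$, with Brownian coefficient $g_r$. For $|d|^2\le\tau$, put $b_r=g_r^T(g_rg_r^T)^{-1}d/\tau$, so that $|b_r|\le|d|/\tau$. Let $\mathcal E$ be the stochastic exponential of $\int_s^\cdot b\cdot dW$.

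Under the measure with density $\mathcal E_t$, the process $W-\int b\,dr$ is a Brownian motion and $J$ is still Poisson with the same intensity. Since $\int_s^tg_rb_r\,dr=d$, the variable $Y_t$ is then the outcome of a strategy started from $x+d$. Hence
$$
w_0(x+d)\ge E[\mathcal E_tG(Y_t)]=w_0(x)+E[(\mathcal E_t-1)(G(Y_t)-G(x))].
$$

Write $\mathcal E_t-1=\int b\cdot dW+\int(\mathcal E_r-1)b\cdot dW$. The first integral is linear in $d$. Because $E(\mathcal E_r-1)^2\le e^{|d|^2/\tau}-1\le2|d|^2/\tau$, the second has $L^2$ norm at most $\sqrt2|d|^2/\tau$. By the Cauchy-Schwarz inequality, there is a vector $p$ such that
$$
w_0(x+d)\ge w_0(x)+p\cdot d-\operatorname{Lip}(G)\sqrt{2\Lambda/\tau}\,|d|^2\qquad(|d|^2\le\tau).
$$
A continuous function with a local affine support at every point is convex, and the claim follows. □

The next lemma is the main estimate. Put $R=\Lambda^2e^{\ell^2/2}$ and $\omega(p)=1+2\Lambda^{-3}-|p|^2$.

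**Lemma 3.2.** *Consider an elementary problem on $[0,\tau]$ with mesh at most $1$, where $\frac12e^{\ell^2}\le\tau\le e^{\ell^2}$. Let $G$ be convex, with $|\nabla G(y)|\le\max(1,|y|/R)$ a.e. Put $p(x)=E\nabla G(Y_\tau)$, where $Y$ is the optimal process from $x$.*

*(i) The vector $p(x)$ is a subgradient of $w_0$ at $x$, and $|p(x)|^2\le1+\Lambda^{-3}+|x|^2/R^2$.*

*(ii) Let $p=p(x)$ and $q=p(y)$, with $|x|,|y|\le4$. If $|p-q|>1$ and $\omega(q)<\ell^5/\Lambda$, then*
$$
\omega(p)\ge(1-o(1))\,|p-q|^2\,\frac{\ell^3}{2\Lambda}.
$$

*Proof.* Each $Y_{t_k}$ with $k\ge1$ has a density, so we may define
$$
M_t=E[G(Y_\tau)\mid\mathcal F_t],\qquad Z_t=E[\nabla G(Y_\tau)\mid\mathcal F_t].
$$
Then $M_{t_k}=w_k(Y_{t_k})$. Following the same strategy from a shifted point, and using the convexity of $G$, we get
$$
w_k(Y_{t_k}+d)\ge E[G(Y_\tau+d)\mid\mathcal F_{t_k}]\ge M_{t_k}+Z_{t_k}\cdot d. \tag{4}
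$$
Thus $Z_{t_k}$ is almost surely a subgradient of $w_k$ at $Y_{t_k}$. Moreover,
$$
E|Z_\tau|^2\le1+E|Y_\tau|^2/R^2\le1+\Lambda^{-3}+|x|^2/R^2.
$$
This proves (i), and it shows that
$$
E|Z_\tau-p(x)|^2\le\omega(p(x))\le2\qquad(|x|\le4). \tag{5}
$$

We also need the continuous martingale part of $M$. Suppose that $\phi$ is chosen at time $t_k$, and put $\bar w(t,z)=Ew_{k+1}(z+\xi^\phi_{t,t_{k+1}})$. The Gaussian part of $\xi^\phi$ is nondegenerate. Hence, for $t<t_{k+1}$, the function $\bar w$ is smooth in $z$ and, together with its derivatives, locally Lipschitz in $t$. On $[t_k,t_{k+1})$ we have $M_t=\bar w(t,Y_t)$. Since $Z_{t_{k+1}}=\nabla w_{k+1}(Y_{t_{k+1}})$ almost surely, we also have $Z_t=\nabla\bar w(t,Y_t)$. Itô's formula gives
$$
dM^c_t=Z_{t-}\cdot g_t\,dW_t. \tag{6}
$$

We turn to (ii). Add a constant to $G$ so that $w_0(0)=0$. By (i), $|p(\cdot)|\le2$ and $|w_0|\le8$ on the ball of radius $4$. For the process started at $x$, consider the covariance
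$$
\gamma(t)=E[(Z_t-p)\cdot(Y_t-x)].
$$
Fix $k\ge1$. Apply the subgradient inequality from (4) with $d=z-Y_{t_k}$ and take expectations. This gives $w_k(z)\ge w_0(x)+p\cdot(z-x)-\gamma(t_k)$, and so
$$
w_k(z)-p\cdot z+\gamma(t_k)+16\ge0\qquad\text{for all }z. \tag{7}
$$

Let $Y',M',Z'$ be the processes started at $y$. By (7),
$$
\Gamma_t=M'_t-p\cdot Y'_t+\gamma(t_k)+16
$$
is a nonnegative martingale on $[0,t_k]$, and $\Gamma_0\le\gamma(t_k)+32$. By (6) and $gg^T\ge I$,
$$
d\langle\Gamma^c\rangle_t\ge|Z'_t-p|^2dt.
$$
Let $\zeta$ be the first time at which $|Z'_t-q|>1/\ell$. Doob's inequality and (5) give $P(\zeta<t_k)\le\ell^7/\Lambda$. Before $\zeta$ we have $|Z'_t-p|\ge\sigma:=|p-q|-1/\ell$.

Let $\psi(t,n)=E(n+\sigma B_{t_k-t})^-$. This function is convex in $n$ and solves $\psi_t+\frac12\sigma^2\psi_{nn}=0$. For $n\ge0$ it satisfies $0\le\psi\le\sigma\sqrt{t_k-t}$. By Itô's formula, $\psi(t\wedge\zeta,\Gamma_{t\wedge\zeta})$ is a bounded submartingale, the jump terms being nonnegative by convexity. Letting $t\uparrow t_k$, we obtain
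$$
P\Big(B_1\ge1+\frac{\Gamma_0}{\sigma\sqrt{t_k}}\Big)\le\frac{\psi(0,\Gamma_0)}{\sigma\sqrt{t_k}}\le\frac{\ell^7}{\Lambda}.
$$
The asymptotics of the Gaussian tail now give
$$
\gamma(t_k)+32\ge(1-o(1))|p-q|\sqrt{2\ell t_k}.
$$
Martingale increments are orthogonal, so (5) gives $|\gamma(t)-\gamma(s)|\le\sqrt{2\Lambda|t-s|}$. As the mesh is at most $1$, it follows that
$$
\gamma(t)\ge(1-o(1))|p-q|\sqrt{2\ell t}\qquad(\Lambda\le t\le\tau). \tag{8}
$$

Finally, consider
$$
\Theta=\int_0^\tau\frac{dY_t}{\sqrt{\max(t,\Lambda)}}=\frac{Y_\tau-x}{\sqrt\tau}+\frac12\int_\Lambda^\tau\frac{Y_t-x}{t^{3/2}}\,dt.
$$
The first expression gives $E|\Theta|^2\le\Lambda(1+\ln(\tau/\Lambda))\le\Lambda\ell^2$. The second, together with (8), gives
$$
E[(Z_\tau-p)\cdot\Theta]\ge(1-o(1))\,\tfrac12|p-q|\sqrt{2\ell}\;\ell^2.
$$
The Cauchy-Schwarz inequality and (5) yield (ii). □

To iterate this estimate, we measure the distance from affine functions at scale $\rho$ by the seminorm
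$$
[F]_\rho=\inf_{\lambda\text{ affine}}\ \sup_x\frac{|F(x)-\lambda(x)|}{\rho^2+|x|^2}.
$$

**Proposition 3.3.** *Let $0<\epsilon<1$, and put*
$$
\delta=(1-\epsilon)\frac{N+1}{2N}\,\frac{\ell^3}{\Lambda},\qquad\beta_0=\frac{\delta}{\ln R}.
$$
*If $\Lambda$ is large in terms of $\epsilon$, there is $C_1=C_1(\Lambda)$ such that*
$$
[P_{s,t}G]_{\theta\rho}\le C_1\theta^{\beta_0-1}[G]_\rho
$$
*whenever $G$ is convex with at most quadratic growth, $0<\theta\le1$ and $\rho^2/2\le t-s\le\rho^2$.*

*Proof.* Say that a convex function $F$ has *type* $(m,r)$ if, for some vector $c$,
$$
|\nabla F(x)-c|\le m\max(1,|x|/r)\quad\text{a.e.}
$$
We first show that, in the setting of Lemma 3.2, $w_0$ has type $(1-\delta,1)$.

Let $\Pi$ be the closure of $\{p(x):|x|\le4\}$. Then $\omega\ge0$ on $\Pi$, and Lemma 3.2(ii) extends to $\Pi$ by continuity. Let the smallest closed ball containing $\Pi$ have centre $c$ and radius $\varrho$, and suppose that $\varrho>1-\delta$. The centre is a convex combination $\sum_i\pi_ip_i$, with positive weights, of at most $N+1$ points of $\Pi$ on the boundary of the ball. Therefore
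$$
\sum_i\pi_i\omega(p_i)=1+2\Lambda^{-3}-\varrho^2-|c|^2\le2\delta+2\Lambda^{-3}, \tag{9}
$$
and $\sum_j\pi_j|p_i-p_j|^2=2\varrho^2$ for each $i$.

By (9), the indices $j$ with $\omega(p_j)\ge\ell^5/\Lambda$ have total weight $o(1)$. So for each $i$ there is $j\ne i$ with
$$
\omega(p_j)<\ell^5/\Lambda,\qquad|p_i-p_j|^2\ge\frac{2-o(1)}{1-\pi_i}.
$$
Lemma 3.2(ii) and the convexity of $\pi\mapsto\pi/(1-\pi)$ give
$$
\sum_i\pi_i\omega(p_i)\ge(1-o(1))\frac{\ell^3}{\Lambda}\sum_i\frac{\pi_i}{1-\pi_i}\ge(1-o(1))\frac{N+1}{N}\,\frac{\ell^3}{\Lambda}.
$$
This contradicts (9) for large $\Lambda$. Hence $|p(x)-c|\le1-\delta$ for $|x|\le4$. For $|x|>4$, Lemma 3.2(i) gives $|p(x)-c|\le3+|x|/R\le(1-\delta)|x|$. So $w_0$ has type $(1-\delta,1)$.

The class of elementary problems is preserved by parabolic rescaling, which multiplies the Lévy measures by a constant and leaves $\Lambda$ unchanged. Also $1-\delta\le R^{-\beta_0}$. Consequently, an elementary problem with duration in $[\frac12r^2\Lambda^{-4},r^2\Lambda^{-4}]$ and mesh at most $(r/R)^2$ turns a reward of type $(m,r)$ into a value of type $(R^{-\beta_0}m,r/R)$.

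To prove the proposition, we may assume that $\rho=1$, $s=0$ and $|G|\le1+|x|^2$. Convexity then gives $|\nabla G|\le5(1+|x|)$. Put $r_j=\Lambda^2\sqrt t\,R^{-j}$, so that $G$ has type $(10r_0,r_0)$. Choose $n\ge1$ with $r_n\le\theta\le r_{n-1}$.

Take an elementary problem of mesh at most $r_n^2$ whose partition contains
$$
t,\ tR^{-2},\ \dots,\ tR^{-2(n-1)},\ 0.
$$
Applying the rescaled statement on the $n$ intervals between these points, we find that $w_0$ has type $(10r_0R^{-n\beta_0},r_n)$. Thus, for some $c$,
$$
|w_0(x)-w_0(0)-c\cdot x|\le10\Lambda^2\theta^{\beta_0}\big(|x|+R|x|^2/\theta\big)\le C_1\theta^{\beta_0-1}(\theta^2+|x|^2).
$$
Lemma A.1 allows us to pass to the limit, along a subsequence on which the vectors $c$ converge. □

We now return to the system (2).

**Theorem 3.4.** *For every $\Lambda\ge N$ we have $\beta_N(\Lambda)>0$. As $\Lambda\to\infty$,*
$$
\beta_N(\Lambda)\ge\Big(1+\frac1N-o(1)\Big)\frac{\ln\Lambda}{\Lambda}.
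$$

*Proof.* By monotonicity we may take $\Lambda$ large. Since $\ln R=\ell^2/2+2\ell$, we have
$$
\beta_0=(1-\epsilon-o(1))\Big(1+\frac1N\Big)\frac{\ell}{\Lambda}<\frac13.
$$
As $\epsilon$ is arbitrary, it suffices to prove that, under (A1)-(A3), $V(t_0,\cdot,a)\in C^{1,\beta}_{\rm loc}$ for all $0<\beta<\beta_0$ and $t_0<T$.

Fix a point $x_0$ and translate it to the origin. The constants $C$ below are locally uniform in $x_0$. Write $V^t=V(t,\cdot,a)$, and define $P_{s,t}$ by the frozen coefficients $\phi(t,u)=(g,h)(t,0,a,u)$. We claim that
$$
|V^s(x)-P_{s,t}V^t(x)|\le C(t-s+|x|^2)\qquad(0\le t-s\le1). \tag{10}
$$

Put $\Delta=t-s$, and let $X$ solve (2) under any control. Gronwall's inequality gives $E|X_r|^2\le C(\Delta+|x|^2)$ on $[s,t]$. The chain leaves $a$ during $[s,t]$ with probability at most $C\Delta$. Hence each of the following is at most $C(\Delta+|x|^2)$:

- the expected integral of $|L|+|f|$ over $[s,t]$;
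- $E|V(t,X_t,\alpha_t)-V(t,X_t,a)|$, by linear growth and the Cauchy-Schwarz inequality;
- the $L^2$ distance between the martingale part of $X_t-x$ and $\xi^{\phi(\cdot,u)}_{s,t}$, whose square is at most $C\Delta(\Delta+|x|^2)$ by Itô's isometry.

Now (3) and the Lipschitz continuity of $V^t$ give (10).

Choose $\rho_0\le1$ with $t_0+2\rho_0^{4/3}\le T$. For $\rho\le\rho_0$, put $t=t_0+\rho^2$ and $t'=t+\rho^{4/3}$. By Lemma 3.1, for a suitable $C$ the function
$$
G=P_{t,t'}V^{t'}+C\rho^{-2/3}|x|^2
$$
is convex. By (10), $|V^t-G|\le C\rho^{-2/3}(\rho^2+|x|^2)$. A second use of (10) gives the same bound for $|V^s-P_{s,t}G|$ when $t_0\le s\le t$.

Let $\theta\le1/2$ and $t_0\le s\le t_0+\theta^2\rho^2$. Proposition 3.3 yields
$$
[V^s]_{\theta\rho}\le C_1\theta^{\beta_0-1}[V^t]_\rho+C\theta^{-2}\rho^{-2/3}.
$$
Fix $\theta$ so that $C_1\theta^{\beta_0-\beta}\le1/2$, and put
$$
D(\rho)=\rho^{1-\beta}\sup_{t_0\le s\le t_0+\rho^2}[V^s]_\rho.
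$$
Since $\beta<1/3$, we obtain $D(\theta\rho)\le\frac12D(\rho)+C$. The Lipschitz estimate bounds $D$ on $[\theta\rho_0,\rho_0]$, so $D$ is bounded on $(0,\rho_0]$. In the original coordinates this gives
$$
|V^{t_0}(x_0+d)+V^{t_0}(x_0-d)-2V^{t_0}(x_0)|\le C|d|^{1+\beta}\qquad(|d|\le\rho_0),
$$
locally uniformly in $x_0$. For $0<\beta<1$, a Lipschitz function with this property belongs to $C^{1,\beta}_{\rm loc}$ [19, Chapter V, §4]. □

## 4. A VALUE FUNCTION THAT IS NOT TWICE DIFFERENTIABLE

### 4.1. Problem formulation.

Put
$$
A=1+\sqrt{\ell/2},\qquad H=\frac{\Lambda-2}{A},\qquad\kappa=\Big(1+\frac1\ell\Big)\frac AH=(1+o(1))\frac{\ell}{2\Lambda}.
$$
Since $\kappa H>A$, we can choose $\chi\in C_c^\infty(\mathbb R\setminus\{0\})$ such that
$$
-H\le\chi\le\Lambda^{-3},\qquad\int\chi^+=\int\chi^-=A,\qquad|\{\chi<0\}|=\kappa .
$$
Let $\Psi$ be smooth, even and convex, with $\Psi(x)=|x|$ for $|x|\ge1/4$. Take $N=K=T=1$ and
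$$
U=\{-1,1\},\quad f=L=0,\quad g=1,\quad\nu(dz)=\frac{dz}{z^2},\quad h(t,u,z)=u\sqrt t\,\chi(t/z). \tag{11}
$$
The driving Lévy process is a Cauchy process. Nothing depends on the regime, so we omit it from the notation.

Extended by zero, $h$ is smooth in $(t,z)$ away from the origin and homogeneous of degree $1/2$. It is therefore globally Hölder continuous. The substitution $\zeta=t/z$ carries $\nu$ to $d\zeta/t$, so
$$
\int h\,d\nu=0,\qquad\int h^2d\nu\le\int\chi^2\le AH+A\Lambda^{-3}\le\Lambda-1.
$$
Thus (A1)-(A3) hold.

The state is a Brownian motion plus jumps $u_t\sqrt t\,\chi(\zeta)$, where the points $(t,\zeta)$ form a Poisson process of intensity $dt\,d\zeta/t$. Call a jump *large* if $\chi(\zeta)<0$ and *small* if $\chi(\zeta)>0$. Large jumps arrive at rate $\kappa/t$. The HJB equation is
$$
V_t+\tfrac12V_{xx}+\max_{u=\pm1}I^uV=0,\qquad I^uV=\frac1t\int\big[V(t,x+u\sqrt t\chi(\zeta))-V(t,x)\big]d\zeta. \tag{12}
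$$

On $[t_0,1]$ with $t_0>0$, the jump rate is bounded. The nonlocal term is then Lipschitz for the uniform norm, and it maps Lipschitz functions to bounded Lipschitz functions. Picard iteration with the heat kernel gives a $C^{1,2}$ solution with terminal value $\Psi$ and bounded $x$-derivative. Itô's formula identifies it with $V$. It also shows that an optimal feedback is
$$
u^*=1\ \text{ where }I^1V\ge I^{-1}V,\qquad u^*=-1\ \text{ elsewhere}.
$$
The corresponding optimal process $Y$ is constructed pathwise, from one jump to the next.

The function $V(t,\cdot)$ is even and convex, so $v=V_x$ is odd and nondecreasing, with $|v|\le1$. If $Y$ starts from $(t,x)$ with $t>0$, then $V(t,x+d)-E\Psi(Y_1+d)$ is nonnegative and vanishes at $d=0$. Hence $v(t,x)=E\Psi'(Y_1)$. By the Markov property,
$$
v(r,Y_r)\text{ is a martingale.} \tag{13}
$$

We measure the size of $v$ near the origin by
$$
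\mu(t)=\sup_{x\ge0}\frac{v(t,x)}{\max\big(1,x/(\Lambda^2\sqrt t)\big)}\in(0,1].
$$
For $t\le s$ and $x\ge0$, (13) and the bound $E|Y_s|\le x+\sqrt{\Lambda s}$ give
$$
v(t,x)\le\mu(s)\Big(1+\Lambda^{-3/2}+\frac{x}{\Lambda^2\sqrt s}\Big),\qquad\text{and so}\qquad\mu(t)\le3\mu(s). \tag{14}
$$
Also $|v(s,x)|\le\mu(s)(1+x^2/(\Lambda^4s))$. For any event $F$ and random variable $\Theta$, therefore,
$$
E\big[|v(s,\Theta)|\,1_F\big]\le\mu(s)\big(P(F)+2\Lambda^{-2}\big)\qquad\text{if }E\Theta^2\le2\Lambda^2s. \tag{15}
$$

### 4.2. The optimal strategy.

We shall show that $u^*=1$ in the region
$$
\mathcal R=\{(t,x):\sqrt t\le x\le\Lambda^{1/3}\sqrt t\}.
$$
Let $\Xi$ be the path from the origin obtained by using $u=1$ and deleting the large jumps. It is defined for all $r\ge0$, and
$$
\Xi_r=2A\sqrt r+W_r+\Sigma_r.
$$
Here $\Sigma$ is the compensated sum of the small jumps, a martingale with variance rate at most $\Lambda^{-2}$. The law of $(\Xi_{tr}/\sqrt t)_{r\ge0}$ does not depend on $t$.

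**Lemma 4.1.** *Let $t>0$.*

*(i) With probability $1-o(1/\Lambda)$, we have $(r,\Xi_r)\in\mathcal R$ for all $r\in[t,et]$.*

*(ii) Let $2\le y\le\Lambda^{1/4}$. With probability $1-o(1)$, we have $(r,y\sqrt t+\Xi_r-\Xi_t)\in\mathcal R$ for all $r\in[t,\Lambda^7t]$.*

*Proof.* By scaling, take $t=1$.

(i) By Doob's inequality, $|\Sigma|\le1/4$ on $[0,e]$ except with probability $O(\Lambda^{-2})$. It is then enough to have $|W_r|\le b\sqrt r$ on $[1,e]$, where $b=2A-5/4=\sqrt{2\ell}+3/4$. Divide $[1,e]$ into $n=\lceil A^2\rceil$ intervals whose endpoints have ratio $e^{1/n}$. By the exponential maximal inequality, the probability of failure is at most
$$
2n\exp\big(-\tfrac12b^2e^{-1/n}\big)\le2ne^2\Lambda^{-1}e^{-\sqrt\ell}=o(1/\Lambda).
$$

(ii) It is enough to have
$$
|W_r-W_1|+|\Sigma_r-\Sigma_1|\le1+(2A-1)(\sqrt r-1)\qquad(1\le r\le\Lambda^7).
$$
On $[1,1+1/A]$ this fails with probability $O(1/A)$, by Doob's inequality. For larger $r$, the right side is at least $\frac13\sqrt{A(r-1)}$. Split the remaining values of $r-1$ into $O(\ell)$ dyadic intervals. On each, the probability of failure is $O(e^{-cA}+\Lambda^{-2})$ for an absolute constant $c>0$. Since $A\ge\sqrt{\ell/2}$, the total is $o(1)$. □

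**Proposition 4.2.** *For large $\Lambda$ and all $t\in(0,1]$:*

*(i) $u^*(t,x)=1$ whenever $(t,x)\in\mathcal R$;*

*(ii) $v(t,2\sqrt t)\ge(1-o(1))\mu(t)$.*

*Proof.* We argue by induction backwards in time. Put $\varrho=1+1/A$, and suppose that
$$
v(s,2\sqrt s)\ge\mu(s)/2\qquad\text{for }\varrho^{-k}\le s\le1. \tag{16}
$$
This holds for $k=0$. We prove (i) and (ii) for $t\ge\varrho^{-k-1}$, with an error $o(1)$ that does not depend on $k$. For large $\Lambda$, this gives (16) with $k+1$ in place of $k$.

*Step 1: a rough lower bound for $v(t,\sqrt t)$.* Start $Y$ at $(t,\sqrt t)$, and put $s=\min(\varrho t,1)$. Let $\sigma$ be the earliest of three times: $s$, the first large jump, and the first time at which $Y_r\le\sqrt t/4$.

Unless a large jump occurs at $\sigma$, we have $Y_\sigma>0$ and so $v(\sigma,Y_\sigma)\ge0$. By (13) and (15), the event of a large jump at $\sigma$ contributes at least $-\mu(s)(\kappa+2\Lambda^{-2})$ to $Ev(\sigma,Y_\sigma)$.

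Consider the event that there is no large jump in $(t,s]$ and that, for all $r\in[t,s]$,
$$
\Sigma_r-\Sigma_t\le\frac{\sqrt t}4,\qquad W_r-W_t\ge\frac{4A(r-t)}{\sqrt t}-\frac{\sqrt t}4.
$$
The conditions on the jumps have probability $1-o(1)$ and are independent of $W$. By Girsanov's theorem and the Cauchy-Schwarz inequality, the condition on $W$ has probability at least
$$
e^{-16A}\,P\Big(\min_{r\le1/A}B_r\ge-\tfrac14\Big)^2.
$$
So the event has probability at least $\frac12e^{-16A}$.

On this event, whatever signs the control gives to the small jumps,
$$
Y_r\ge\frac{\sqrt t}2+\frac{3A(r-t)}{\sqrt t}\qquad(t\le r\le s).
$$
Hence $\sigma=s$. If $s=\varrho t$, then $Y_s\ge2\sqrt s$. If $s=1$, then $Y_s\ge1/4$. In both cases $v(s,Y_s)\ge\mu(s)/2$, by (16) or by the choice of $\Psi$. Since $e^{-16A}=\Lambda^{-o(1)}$, optional stopping and (14) give
$$
v(t,\sqrt t)\ge\mu(s)\big(\tfrac14e^{-16A}-\kappa-2\Lambda^{-2}\big)\ge\Lambda^{-1/2}\mu(t). \tag{17}
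$$

*Step 2: proof of (i).* Let $(t,x)\in\mathcal R$. We have
$$
t\,(I^1V-I^{-1}V)=\int\big[V(t,x+\sqrt t\chi)-V(t,x-\sqrt t\chi)\big]d\zeta.
$$
Where $\chi>0$, we have $\sqrt t\chi\le x$, so the integrand is at least $\sqrt t\,\chi\,v(t,x)$. Where $\chi<0$, put $b=-\sqrt t\chi$. Since $V$ is even and $b+x\le\Lambda^2\sqrt t$, the integrand equals
$$
V(t,b-x)-V(t,b+x)\ge-2x\,v(t,b+x)\ge-2x\mu(t).
$$
By (17), the integral is at least $\sqrt t\,\mu(t)(A\Lambda^{-1/2}-2\kappa\Lambda^{1/3})$. This is positive, which proves (i) at all times in $[\varrho^{-k-1},1]$.

*Step 3: proof of (ii).* By Step 2, the optimal process from $(t',x')$, with $t'\ge t$, coincides with $x'+\Xi_r-\Xi_{t'}$ until a large jump occurs or that path leaves $\mathcal R$. Put $s=\Lambda^7t$. The probability of a large jump in $(t,s]$ is at most $7\kappa\ell=o(1)$.

If $s\ge1$, Lemma 4.1(ii) shows that the process from $(t,2\sqrt t)$ has $Y_1\ge1$ with probability $1-o(1)$. Then $v(t,2\sqrt t)\ge1-o(1)$, and (ii) follows because $\mu\le1$.

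Suppose that $s<1$. Put $t_1=\Lambda^6t$ and $x_1=\Lambda^{1/4}\sqrt{t_1}$, and let $(t',x')$ be either $(t,2\sqrt t)$ or $(t_1,x_1)$. The variable
$$
(x'+\Xi_s-\Xi_{t'})/\sqrt s-2A
$$
is a centred Gaussian of variance $1-o(1)$, plus an independent term that is $o(1)$ in $L^2$. Its law is thus within $o(1)$ of that of $B_1$ in total variation. By Lemma 4.1(ii), (13) and (15),
$$
v(t,2\sqrt t)=\bar m+o(1)\mu(s),\qquad v(t_1,x_1)=\bar m+o(1)\mu(s), \tag{18}
$$
where
$$
\bar m=E\big[v\big(s,\sqrt s(2A+B_1)\big)\,1_{\{1\le2A+B_1\le\Lambda^{1/3}\}}\big].
$$
By (16), $\bar m\ge(\frac12-o(1))\mu(s)$.

It remains to show that $\mu(t)\le(1+o(1))\bar m$. Start $Y$ at $(t,3\Lambda^2\sqrt t)$. In the absence of large jumps, $Y_{t_1}$ is at most the sum of its starting value, $|W_{t_1}-W_t|$, and the sizes of the small jumps. This sum has mean at most $(2A+2)\sqrt{t_1}$. By Markov's inequality, $P(Y_{t_1}>x_1)=o(1)$. The monotonicity of $v$, together with (13)-(15) and (18), gives
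$$
v(t,3\Lambda^2\sqrt t)\le v(t_1,x_1)+o(1)\mu(s)=(1+o(1))\bar m.
$$
For $x\ge3\Lambda^2\sqrt t$, (14) gives
$$
v(t,x)\,\frac{\Lambda^2\sqrt t}{x}\le\big(\tfrac13+o(1)\big)\mu(s)\le\bar m.
$$
Hence $\mu(t)\le(1+o(1))\bar m$, and (ii) follows from (18). □

### 4.3. The singularity.

We can now bound the rate at which $\mu$ decays and transfer the result to time zero.

**Theorem 4.3.** *For large $\Lambda$, the problem (11) satisfies (A1)-(A3). There are $c>0$ and $\beta_1=(2+o(1))\ln\Lambda/\Lambda$ such that*
$$
V(0,x)+V(0,-x)-2V(0,0)\ge c|x|^{1+\beta_1}\qquad(|x|\le1).
$$
*In particular, $V(0,\cdot)$ is not twice differentiable at the origin, and it is not $C^{1,\beta}$ near the origin for any $\beta>\beta_1$.*

*Proof.* The assumptions were checked in Section 4.1. Put $m(t)=Ev(t,\Xi_t)$. With probability $1-o(1)$ we have $2\sqrt t\le\Xi_t\le\Lambda^2\sqrt t$. Proposition 4.2(ii) and (15) therefore give
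$$
m(t)=(1+o(1))\mu(t). \tag{19}
$$

Let $t\le1/e$, and start the optimal process $Y$ at $(t,\Xi_t)$. By (13), $m(t)=Ev(et,Y_{et})$. By Proposition 4.2(i) and Lemma 4.1(i), $Y_{et}=\Xi_{et}$ outside an event of probability at most $\kappa+o(1/\Lambda)$. Applying (15) to both variables, and then (19), we obtain
$$
m(t)\ge m(et)-2\mu(et)\big(\kappa+o(1/\Lambda)\big)\ge e^{-\beta_1/2}\,m(et).
$$
Here $\beta_1=(4+o(1))\kappa=(2+o(1))\ell/\Lambda$ can be chosen independently of $t$. It follows that $\mu(t)\ge\frac12t^{\beta_1/2}$ for $t=e^{-k}$, $k\ge0$.

Fix such a $t$, and put $x=8\sqrt{\Lambda t}$. The state is a martingale under every control. By (3), Jensen's inequality and Proposition 4.2(ii),
$$
V(0,x)\ge V(t,x)\ge V(t,0)+\tfrac12\mu(t)(x-2\sqrt t).
$$
For the initial state $0$, (3) and the definition of $\mu$ give
$$
V(0,0)\le V(t,0)+\mu(t)\sup_uE\Big[|X_t|+\frac{X_t^2}{\Lambda^2\sqrt t}\Big]\le V(t,0)+2\mu(t)\sqrt{\Lambda t}.
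$$
Subtracting, we find
$$
V(0,x)-V(0,0)\ge\mu(t)\sqrt{\Lambda t}\ge c\,x^{1+\beta_1}.
$$
These points $x$ form a geometric sequence. Since $V(0,\cdot)$ is even and convex, the bound extends to all $|x|\le1$ with a smaller $c$. □

**Corollary 4.4.** *For each fixed $N$, the bounds (1) hold. In particular, when $N=1$,*
$$
\lim_{\Lambda\to\infty}\frac{\Lambda}{\ln\Lambda}\,\beta_N(\Lambda)=2.
$$

*Proof.* The lower bound is Theorem 3.4. For the upper bound, take (11) with $\Lambda-N+1$ in place of $\Lambda$. Add $N-1$ independent Brownian coordinates that do not enter the reward. □

Three comments on the example follow.

First, the singular time need not be the initial one. Replacing $t$ by $(t-t_0)^+$ in (11), with horizon $1+t_0$, moves it to an interior time $t_0$. The HJB equation then has no $C^{1,2}$ solution with terminal value $\Psi$ and bounded $x$-derivative. Indeed, such a solution would agree with $V$ after $t_0$, and hence at $t_0$.

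Second, the singularity is created by the optimization. Either constant control has a $C^\infty$ expected reward, and the two controls give the state the same mean and variance.

Third, the map $t\mapsto h(t,u,\cdot)$ is Hölder continuous in the uniform norm, but it is discontinuous in $L^2(\nu)$ at $t=0$ and has no square integrable majorant. Excluding this by a purely qualitative hypothesis does not restore a priori estimates. On $[t,1]$ with $t=e^{-k}$, the problem has smooth coefficients, a bounded jump rate and a classical value function. Yet
$$
V_x(t,2\sqrt t)-V_x(t,0)\ge\tfrac14t^{\beta_1/2}.
$$
So, even among such problems, no $C^{1,\beta}$ bound with $\beta>\beta_1$ can depend only on $\Lambda$, $\Psi$, a bound for the horizon, and the constants and moduli in (A2).

## 5. CONCLUSION AND OUTLOOK

Under the hypotheses of [1], uniform nondegeneracy and a bounded variance rate improve the Lipschitz estimate to a Hölder continuous gradient. For large variance ratios they give little more. The optimal exponent has order $\ln\Lambda/\Lambda$, and the smoothness assumed in the classical HJB and verification theorems can fail. Drift, running rewards, state dependence and regime switching do not affect this order, since the lower bound allows all of them and the example uses none.

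We have not determined the leading constant for $N\ge2$, where our bounds are $1+1/N$ and $2$. Nor have we located the smallest $\Lambda$ at which twice differentiability fails. Approximation schemes are another natural direction, because error estimates that are uniform over the class (A1)-(A3) cannot rely on a bounded Hessian.

## APPENDIX A. APPROXIMATION BY ELEMENTARY PROBLEMS

The following is a version of the usual approximation by step controls [12] that needs no continuity of $\phi$.

**Lemma A.1.** *Let $\phi:[s,t]\times U\to\mathbb H_\Lambda$ be Borel. Let $G$ be Lipschitz, or convex with at most quadratic growth. Given nested partitions of $[s,t]$ with mesh tending to zero, there are elementary problems on these partitions whose initial values converge pointwise to $P_{s,t}G$.*

*Proof.* By the Jankov-von Neumann theorem [2, Proposition 7.49], a Borel subset of $[s,t]\times U$ has a Lebesgue measurable selection over its projection to $[s,t]$. Apply this to the inverse images under $\phi$ of a countable base of $\mathbb H$. After extending the selections and changing them on a null set, we obtain Borel maps $u_i:[s,t]\to U$ such that $\{\phi(r,u_i(r))\}_{i\ge1}$ is dense in $\phi(r,U)$ for almost every $r$.

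Let the $m$-th elementary problem use the $m$-th partition and the maps $\phi(\cdot,u_i(\cdot))$ with $i\le m$. Its strategies are controls, so its value is at most $P_{s,t}G$. The values increase with $m$.

Now take any control $u$ and any $\epsilon>0$. Let $i(r)$ be the first index with
$$
\|\phi(r,u_{i(r)}(r))-\phi(r,u_r)\|<\epsilon.
$$
This index is predictable. The predictable $\sigma$-field on $(s,t]$ is generated by the sets $(r,r']\times F$, where $r,r'$ are partition points and $F\in\mathcal F_r$. Hence $i(\cdot)$ is a limit in $dr\otimes dP$-measure of indices chosen by strategies in the elementary problems.

Since $\phi$ is bounded and $\epsilon$ is arbitrary, Itô's isometry shows that $\xi^{\phi(\cdot,u)}_{s,t}$ is an $L^2$ limit of outcomes of such strategies. Finally, $|G(x)-G(y)|\le C(1+|x|+|y|)|x-y|$, so the expected rewards converge. □
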